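# Optimal Deterministic Acceleration of the Halpern Algorithm for Nonexpansive Mappings with Decaying Widths

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $T$ be a nonexpansive mapping with a fixed point on a real Hilbert space. The Halpern algorithm needs $O(1/\varepsilon)$ evaluations of $T$ to reduce the residual to $\varepsilon$ times the initial distance from the fixed point set. On linear problems, conjugate gradient methods beat such worst-case bounds by adapting to the spectrum. This paper establishes a similar adaptivity for nonlinear mappings, without assuming a potential or a derivative. We attach to $T$ a sequence of widths $2\ge\lambda_1\ge\lambda_2\ge\cdots$, which are the eigenvalues of $I-T$ when this operator is linear, compact, and self-adjoint. We present an algorithm that does not know the widths and needs
$$O\Big(\log_2\frac2\varepsilon+\sum_{i\ge1}\Big\lceil\log_2^+\frac{\lambda_i}{i\varepsilon}\Big\rceil\Big)$$
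evaluations. Its output converges strongly to the nearest fixed point as $\varepsilon\to0$. For every prescribed sequence of bounds on the widths, and in sufficiently high dimension, we prove that no deterministic algorithm improves on the sum by more than absolute constants. Only evaluations of $T$ are counted: the algorithm stores all residuals and solves finite-dimensional convex programs exactly.

**Keywords** conjugate gradient method · cutting plane · fixed point · Halpern algorithm · nonexpansive mapping · oracle complexity

**Mathematics Subject Classification (2020)** 47H09 · 47J26 · 65K05 · 90C60

## 1 Introduction

Convex feasibility, convex minimization, and monotone inclusion problems can all be written as the search for a fixed point of a nonexpansive mapping [4]. The *Halpern algorithm* [10,24] is a standard tool for this search, because it converges strongly to the fixed point nearest to the initial point.

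Sakurai and Iiduka [21] observed that, on smooth convex minimization problems, the Halpern algorithm moves in the steepest descent direction. They proposed to accelerate it with a *conjugate gradient* direction. They proved strong convergence under a boundedness assumption, and their evidence of acceleration was numerical. It was later shown that the Halpern residual is $O(1/n)$ after $n$ evaluations [14,20] and that no deterministic algorithm does better in the worst case [19]. There are algorithms with $o(1/n)$ residuals [5,25], but a better exponent has to come from some property of the mapping.

For linear equations, conjugate gradient methods exploit the distribution of the eigenvalues, and do so without knowing it. A few large eigenvalues cost a few additional iterations, and eigenvalue decay improves the rate [2]. The goal of [21] thus leads to the following question: *can an algorithm adapt in this way to a nonlinear nonexpansive mapping, and how much can it gain?*

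Several partial answers are known. In dimension $d$, cutting planes need $O(d\log(1/\varepsilon))$ evaluations [11]. Kwon's iterations [13] compete with the best matrix preconditioner, but at unaccelerated rates. For minimization, Liu et al. [15] adapt to eigenvalue decay if the objective is quadratic or has a Lipschitz Hessian. Gladin et al. [9] apply cutting planes to a known small block of variables and an accelerated method to the rest, so that the two costs multiply.

This paper answers the question in terms of a sequence of *widths* $\lambda_i(T)$, defined for every nonexpansive $T$. The main contribution is a pair of matching bounds. A single algorithm attains the bound in the abstract for every $T$ with a fixed point, and it retains the limit of the Halpern algorithm (Theorem 3.1). For every sequence of bounds on the widths, deterministic algorithms need the sum in that bound, up to absolute constants, once the dimension is large enough (Theorem 3.2). For example, the bounds $\lambda_i\le2i^{-a}$ give the optimal count $\Theta(\varepsilon^{-1/(1+a)})$ in infinite dimensions. To our knowledge, neither theorem was previously known.

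Section 2 defines the widths and collects the tools. Section 3 states the algorithm and proves the two theorems. Section 4 gives examples and concludes the paper.

## 2 Mathematical Preliminaries

Throughout, $H$ is a real Hilbert space, $P_D$ is the metric projection onto a closed convex set $D$, and $\log_2^+t:=\log_2\max\{t,1\}$. The letter $C$ denotes positive absolute constants.

### 2.1 Fixed point problem

Let $T\colon H\to H$ be nonexpansive and put $F:=I-T$. Nonexpansivity is equivalent to
$$\|F(x)-F(y)\|^2\le2\langle F(x)-F(y),x-y\rangle\quad(x,y\in H).\tag{1}$$
In particular, $F$ is monotone and $2$-Lipschitz. The widths measure how far the constant $2$ drops when a few directions are ignored.

**Definition 2.1** For $i\ge1$, the *width* $\lambda_i(T)$ is the infimum of all $\lambda\ge0$ with the following property. For each $y\in H$, there is a subspace $U$ with $\dim U<i$ such that
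$$\|P_{U^\perp}(F(x)-F(y))\|^2\le\lambda\langle F(x)-F(y),x-y\rangle\quad(x\in H).\tag{2}$$

By (1), $2\ge\lambda_1(T)\ge\lambda_2(T)\ge\cdots\ge0$. If $F$ is linear, compact, and self-adjoint, the Courant–Fischer formula shows that the widths are its eigenvalues.

For a nonincreasing sequence $\lambda=(\lambda_i)_{i\ge1}\subset[0,2]$ and $\varepsilon>0$, put
$$k_\lambda(\varepsilon):=\#\{i\colon\lambda_i>i\varepsilon\},\qquad N_\lambda(\varepsilon):=\sum_{i\ge1}\Big\lceil\log_2^+\frac{\lambda_i}{i\varepsilon}\Big\rceil=\sum_{l\ge0}k_\lambda(2^l\varepsilon).$$
Since $\lambda$ is nonincreasing, $k_\lambda(2\varepsilon)\ge\lfloor k_\lambda(\varepsilon)/2\rfloor$. Hence,
$$N_\lambda(\varepsilon)=k_\lambda(\varepsilon)+N_\lambda(2\varepsilon)\le3N_\lambda(2\varepsilon)+1.\tag{3}$$

**Problem 2.1** *Let $T\colon H\to H$ be nonexpansive with a nonempty fixed point set $\mathrm{Fix}(T)$. Let $x_0\in H$, $x^\star:=P_{\mathrm{Fix}(T)}(x_0)$, and $\varepsilon\in(0,1]$. With access to $T$ only through its values,*
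$$\textit{find }x\in H\textit{ such that }\|x-T(x)\|\le\varepsilon\|x_0-x^\star\|.$$

### 2.2 The Halpern algorithm and regularized equations

The Halpern iterates
$$x_{n+1}:=\frac1{n+2}x_0+\frac{n+1}{n+2}T(x_n)\tag{4}$$
satisfy $\|x_n-x^\star\|\le\|x_0-x^\star\|$ by induction, and they converge strongly to $x^\star$ [24].

Each step of (4) is a Picard step for an equation $F(z)+\mu(z-c)=0$ with $\mu>0$. Such an equation has a unique solution by the contraction principle. Our algorithm solves a sequence of these equations approximately. It first decreases $\mu$ with $c$ fixed, following Browder's path [6]. It then increases $\mu$ while moving $c$, as in the recursive regularization of [1,7].

**Proposition 2.1** *Let $A\colon H\to H$ be monotone, $c\in H$, and $\mu>0$. Suppose that $A(z)+\mu(z-c)=0$.*

(i) *If $A(z')=0$, then $\|z-c\|^2+\|z-z'\|^2\le\|c-z'\|^2$.*

(ii) *If $A(z')+(\mu/2)(z'-c)=0$ and $r:=\|z-c\|$, then $r\le\|z'-c\|\le2r$, $\|z'-z\|\le r$, and $\|A(z')-A(z)\|\le\mu r/2$.*

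*Proof* In (i), monotonicity gives $\langle c-z,z-z'\rangle\ge0$. In (ii), put $p:=z-c$ and $q:=z'-c$. Monotonicity gives $\langle2p-q,q-p\rangle\ge0$, that is, $\|q-3p/2\|\le\|p\|/2$. The assertions follow from these inequalities. □

### 2.3 Centers of polyhedra

Let $\mathcal A$ be a finite subset of $\mathbb R\times H$. Consider pairs $(w,\Sigma)$, where $w\in\mathbb R\times H$ and $\Sigma$ is a positive definite self-adjoint operator such that $\Sigma-I$ has finite rank. Call a pair *admissible* if
$$\|\Sigma^{1/2}a\|\le\langle a,w\rangle\quad(a\in\mathcal A).$$
Its *cost* is $\|w\|^2+\psi(\Sigma)$, where $\psi(\Sigma):=\operatorname{tr}(\Sigma-I)-\log\det\Sigma\ge0$. Let $\Psi(\mathcal A)\in[0,\infty]$ be the infimum of the cost over admissible pairs. This construction combines the method of inscribed ellipsoids [22] with the relative entropy objective of confidence-weighted learning [8].

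For a finite-dimensional subspace $W$, put $\Sigma_W:=P_W\Sigma P_W+P_{W^\perp}$. Fischer's determinant inequality gives
$$\psi(\Sigma_W)\le\psi(\Sigma).\tag{5}$$
The minimization can therefore be restricted to $\operatorname{span}\mathcal A$. There it is a strictly convex program in $(w,\Sigma^{1/2})$ with compact sublevel sets, so it has a unique minimizer if $\Psi(\mathcal A)<\infty$. The minimizer satisfies $\Sigma\preceq I$, because replacing eigenvalues above $1$ by $1$ preserves admissibility and lowers the cost.

A *frame* is a pair $(c,R)\in H\times(0,\infty)$. For a continuous affine function $h$ on $H$, put $\hat h:=(h(c),R\nabla h)$, so that
$$\langle\hat h,(\tau,\xi)\rangle=\tau\,h(c+R\xi/\tau)\quad(\tau>0).$$
For a finite family $\mathcal H$ of such functions, define
$$\Psi(\mathcal H;c,R):=\Psi\big(\{\hat h\colon h\in\mathcal H\}\cup\{(1,0)\}\big).$$
If this number is finite, the minimizing vector $w=(\tau,\xi)$ has $\tau>0$. We call $c+R\xi/\tau$ the *center* of $\mathcal H$ in the frame $(c,R)$.

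### 2.4 Tools for the lower bound

A family of pairs $(u_s,g_s)$ is *monotone* if $\langle g_s-g_t,u_s-u_t\rangle\ge0$ for all $s,t$. A mapping $\Phi$ is *firmly nonexpansive* if $\|\Phi(x)-\Phi(y)\|^2\le\langle\Phi(x)-\Phi(y),x-y\rangle$ for all $x,y$.

**Proposition 2.2** [12,17] *If $(u_s,g_s)$ is a monotone family in $\mathbb R^d\times\mathbb R^d$, then there is a firmly nonexpansive $\Phi\colon\mathbb R^d\to\mathbb R^d$ with $\Phi(u_s+g_s)=g_s$ for all $s$.*

**Proposition 2.3** (cf. [3]) *If $a_1,\ldots,a_n\in\mathbb R^k$ and $\sum_s\|a_s\|^2\le k^2/5$, then some unit vector $e$ satisfies $|\langle a_s,e\rangle|\le1$ for all $s$.*

*Proof* We may assume that the $a_s$ span $\mathbb R^k$. Vaaler's theorem [23] states that every $k$-dimensional central section of $[-1,1]^n$ has volume at least $2^k$. Hence, $\{x\colon\max_s|\langle a_s,x\rangle|\le1\}$ has volume at least $2^k\det(\sum_sa_sa_s^*)^{-1/2}\ge(20/k)^{k/2}$. The unit ball has volume at most $(18/k)^{k/2}$, so this symmetric convex set contains a unit vector. □

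## 3 Acceleration of the Halpern Algorithm

The algorithm runs in stages, one for each regularized equation. Cuts from earlier stages are relaxed but never discarded.

**Algorithm 3.1**

*Step 0.* Given $x_0$ and $\varepsilon$, put $J:=\lceil\log_2(3/\varepsilon)\rceil$ and compute $c_0:=x_J$ by (4). If $F(c_0)=0$, return $c_0$. Otherwise, put $R_0:=\|F(c_0)\|$, $\mu_0:=1$, $G_0(x):=F(x)+x-c_0$, and $j:=0$.

*Step 1 (start of stage $j$).* Put $m_j:=\mu_jR_j^2$ and
$$\mathcal O_j:=\{h+36^{j-i}m_i\colon i<j,\ h\text{ was stored in stage }i\},$$
$$Z_j:=\{z\in H\colon\|z-c_j\|\le R_j,\ h(z)\ge0\ (h\in\mathcal O_j)\}.$$
Set $\mathcal H:=\mathcal O_j$ and $X:=\emptyset$.

*Step 2.* Let $x$ be the center of $\mathcal H$ in the frame $(c_j,R_j)$. Evaluate $G_j(x)$, add $x$ to $X$, and compute the maximizer $y$ over $Z_j$ of
$$\varphi(z):=\min_{x'\in X}\big\{\langle G_j(x'),x'-z\rangle-\mu_j\|x'-z\|^2\big\}.$$
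If $\varphi(y)>m_j/64$, store the cut $h(z):=\langle G_j(x),x-z\rangle$, add it to $\mathcal H$, and repeat Step 2. Otherwise, put $y_j:=y$.

*Step 3.* If $j=2J$, return $y_j$. If $j<J$, put
$$\mu_{j+1}:=\frac{\mu_j}2,\quad c_{j+1}:=c_0,\quad R_{j+1}:=2\|y_j-c_0\|+\frac{R_j}4,\quad G_{j+1}(x):=F(x)+\mu_{j+1}(x-c_0).$$
If $J\le j<2J$, put
$$\mu_{j+1}:=2\mu_j,\quad c_{j+1}:=y_j,\quad R_{j+1}:=\frac{R_j}8,\quad G_{j+1}(x):=G_j(x)+\mu_j(x-y_j).$$
Increase $j$ by one and go to Step 1.

Each pass through Step 2 evaluates $T$ once. All computed points lie in $x_0$ plus the span of the observed residuals, so both subproblems are finite-dimensional convex programs.

**Theorem 3.1** *In the setting of Problem 2.1, let $\lambda:=(\lambda_i(T))_{i\ge1}$. Algorithm 3.1 is well defined and stops after at most*
$$C\big(\log_2(2/\varepsilon)+N_\lambda(\varepsilon)\big)$$
*evaluations of $T$. Its output $x_\varepsilon$ satisfies*
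$$\|x_\varepsilon-T(x_\varepsilon)\|\le\varepsilon\|x_J-x^\star\|,\qquad\|x_\varepsilon-x^\star\|\le3\|x_J-x^\star\|.$$
*In particular, $x_\varepsilon$ solves Problem 2.1 and converges strongly to $P_{\mathrm{Fix}(T)}(x_0)$ as $\varepsilon\to0$.*

**Theorem 3.2** *Let $\lambda\subset[0,2]$ be a nonincreasing sequence, $\varepsilon\in(0,1]$, $\dim H\ge k_\lambda(\varepsilon)$, and $x_0\in H$. Suppose that a deterministic algorithm solves Problem 2.1 whenever $\lambda_i(T)\le\lambda_i$ for all $i$. Then it makes at least $N_\lambda(\varepsilon)/C-1$ evaluations on some such $T$.*

The algorithm in Theorem 3.2 may know $\lambda$ and may query arbitrary points of $H$. If $\lambda_1=2$, which is no restriction on $T$, then $N_\lambda(\varepsilon)\ge\log_2(2/\varepsilon)$ and the two bounds match. Since $k_\lambda(\varepsilon)\le2/\varepsilon$, we always have $N_\lambda(\varepsilon)\le4/\varepsilon$. Theorem 3.1 therefore contains the order of the Halpern bound.

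### 3.1 Proof of Theorem 3.1

We show that each cut raises $\Psi$ by a constant, while the change of stage at parameter $\mu$ lowers it by at most $C(k_\lambda(\mu)+1)$.

**Lemma 3.1** *Let $(w,\Sigma)$ be the minimizer for $\mathcal A$, and let $a\ne0$ satisfy $\langle a,w\rangle=0$. Then $\Psi(\mathcal A\cup\{a\})\ge\Psi(\mathcal A)+2\log(9/8)$.*

*Proof* Let $(w',\Sigma')$ be admissible for $\mathcal A\cup\{a\}$. It suffices to find a pair, admissible for $\mathcal A$, whose cost is at least $\log(9/8)$ below the mean cost of $(w,\Sigma)$ and $(w',\Sigma')$.

Work in a finite-dimensional subspace containing $\mathcal A$, $a$, $w$, $w'$, and the ranges of $\Sigma-I$ and $\Sigma'-I$. Write $\Sigma=BB^*$ and $\Sigma'=BD^2B^*$, where $D$ is diagonal with entries $d_i>0$. Put $\bar w:=(w+w')/2$ and $\delta:=(w'-w)/2$.

Suppose first that some $d_i\le1/2$, and put $\bar\Sigma:=B((I+D)/2)^2B^*$. The pair $(\bar w,\bar\Sigma)$ is admissible by the triangle inequality. Both $\|\bar w\|^2$ and $\operatorname{tr}\bar\Sigma$ are at most the corresponding means. Moreover, $\log\det\bar\Sigma$ exceeds the mean of the two log-determinants by
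$$\sum_i\log\frac{(1+d_i)^2}{4d_i}\ge\log\frac98.$$

Otherwise, $D\preceq2D^2$. Put $S:=BDB^*$ and $\bar\Sigma:=S+\delta\delta^*$. For $b\in\mathcal A$,
$$\langle\bar\Sigma b,b\rangle\le\|B^*b\|\|DB^*b\|+\langle b,\delta\rangle^2\le\langle b,w\rangle\langle b,w'\rangle+\langle b,\delta\rangle^2=\langle b,\bar w\rangle^2,$$
so $(\bar w,\bar\Sigma)$ is admissible. The parallelogram law and $D\preceq(I+D^2)/2$ show that $\|\bar w\|^2+\operatorname{tr}\bar\Sigma$ is at most the corresponding mean. Finally, $\log\det\bar\Sigma$ exceeds the mean by $\log(1+\langle S^{-1}\delta,\delta\rangle)$, and
$$\langle S^{-1}\delta,\delta\rangle\ge\frac{\langle a,\delta\rangle^2}{\langle Sa,a\rangle}\ge\frac{\langle\Sigma'a,a\rangle/4}{2\langle\Sigma'a,a\rangle}=\frac18.\qquad\square$$

Fix $\alpha:=10^{-4}$.

**Lemma 3.2** *Let $(c,R)$ be a frame, $\|p-c\|\le R$, and $U$ a subspace with $\dim U\le k$. Suppose that*
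$$h(p)\ge\frac{\alpha R}{\sqrt{k+1}}\|P_{U^\perp}\nabla h\|\quad(h\in\mathcal H).\tag{6}$$

(i) *If $U=\{0\}$, then $\Psi(\mathcal H;c,R)\le C(k+1)$.*

(ii) *Let $\|c'-c\|\le R$ and $R/8\le R'\le3R$. Suppose that for each $h\in\mathcal H$ there is $h'\in\mathcal H'$ such that $h'-h$ is a constant in $[0,h(p)/\alpha]$. Then*
$$\Psi(\mathcal H;c,R)\le\Psi(\mathcal H';c',R')+C(k+1).$$

*Proof* Add the constant function $1$ to both families. It satisfies the hypotheses and represents the vector $(1,0)$. Put
$$q:=(1,(p-c)/R),\qquad\kappa:=9\sqrt{k+1}/\alpha,\qquad Lv:=(\langle v,c-p\rangle,Rv).$$
Then $\langle\hat h,q\rangle=h(p)$, $\|q\|^2\le2$, and $R\|v\|\le\|Lv\|\le\sqrt2R\|v\|$. Since $\hat h=L\nabla h+(h(p),0)$, (6) gives
$$\|\hat h-LP_U\nabla h\|\le\kappa h(p)/3.\tag{7}$$

(i) By (7), the pair $(\kappa q,I)$ is admissible. Its cost is at most $2\kappa^2$.

(ii) We may assume that the right side is finite. Let $(w',\Sigma')$ be its minimizer, with $w'=(\tau',\xi')$. Put $L'v:=(\langle v,c'-p\rangle,R'v)$, so that $R\|v\|/8\le\|L'v\|\le4R\|v\|$. The vector representing $h'$ in the frame $(c',R')$ is $\hat h'=L'\nabla h+(h'(p),0)$. Hence,
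$$\|\hat h'-L'P_U\nabla h\|\le2\kappa h(p)/3.\tag{8}$$

The operator $B:=L'L^{-1}$ from $W:=LU$ onto $W':=L'U$ has singular values in $[1/12,4]$. Put $t:=\alpha/12$. Define $\Sigma$ to be the identity on $W^\perp$, and define it on $W$ by
$$\langle\Sigma v,v\rangle:=t^2\langle\Sigma'Bv,Bv\rangle\quad(v\in W).$$
Both $\Sigma$ and $\Sigma'$ are at most $I$. Thus, (7) and (8) yield
$$\|\Sigma^{1/2}\hat h\|\le t\|\Sigma'^{1/2}\hat h'\|+\kappa h(p)\le t\langle\hat h',w'\rangle+\kappa h(p).$$

The vector $\tilde w:=(\tau',(\tau'(c'-c)+R'\xi')/R)$ satisfies $\|\tilde w\|\le4\|w'\|$ and
$$\langle\hat h',w'\rangle=\langle\hat h,\tilde w\rangle+\tau'(h'-h)\le\langle\hat h,\tilde w+\tau'q/\alpha\rangle.$$
Consequently, $(w,\Sigma)$ is admissible for $w:=t(\tilde w+\tau'q/\alpha)+\kappa q$.

It remains to estimate its cost. We have $\|w\|\le\|w'\|/2+\sqrt2\kappa$, so $\|w\|^2\le\|w'\|^2+4\kappa^2$. By (5),
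$$\psi(\Sigma)\le-\log\det\Sigma\le-\log\det\Sigma'_{W'}+2k\log\frac{12}t\le\psi(\Sigma')+k+2k\log\frac{12}t.$$
Adding the two estimates proves (ii). □

Each $G_j$ equals $F+\mu_jI$ plus a constant vector. Let $z_j$ be its zero. We call stage $j$ *successful* if it is well defined, terminates, and gives $\|y_j-z_j\|\le R_j/8$.

**Lemma 3.3** *Let $j\le2J$, and suppose that all stages before $j$ are successful. Then $\|z_i-c_i\|\le R_i$ for $i\le j$, and $R_i\le4\|z_i-c_0\|$ for $i\le\min\{j,J\}$. For $i<j$,*
$$\|c_{i+1}-c_i\|\le R_i,\qquad R_i/8\le R_{i+1}\le3R_i,\tag{9}$$
$$\|z_{i+1}-z_i\|\le R_i,\qquad\|F(z_{i+1})-F(z_i)\|\le\mu_iR_i.\tag{10}$$
*If $i\ge J$, the two bounds in (10) improve to $R_i/8$ and $\mu_iR_i/4$.*

*Proof* Inequalities (9) follow from Step 3 and $y_i\in Z_i$.

For $i\le J$, put $r_i:=\|z_i-c_0\|$. The mapping $G_0$ is $1$-strongly monotone and $3$-Lipschitz, so $r_0\le R_0\le3r_0$. Suppose that $i<\min\{j,J\}$ and $r_i\le R_i\le4r_i$. The success of stage $i$ and Proposition 2.1(ii) give
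$$r_{i+1}\le2r_i\le R_{i+1}\le2r_i+R_i/2\le4r_{i+1}.$$
The same proposition gives (10).

Let $J\le i<j$. Proposition 2.1(i), applied to $G_i$, shows that $\|z_{i+1}-y_i\|$ and $\|z_{i+1}-z_i\|$ are at most $R_i/8=R_{i+1}$. The last bound follows from
$$F(z_{i+1})-F(z_i)=-\mu_i(z_{i+1}-y_i)-\mu_i(z_{i+1}-z_i).\qquad\square$$

**Lemma 3.4** *Let $j\le2J$, and suppose that all stages before $j$ are successful. Suppose that (2) holds at $y=z_j$ with $\dim U\le k$ and constant $2(k+1)\mu_j$. Then $z_j\in Z_j$. Moreover, for every family $\mathcal H$ arising in stage $j$, there is $p$ with $\|p-c_j\|\le R_j$ such that (6) holds with $R=R_j$, and*
$$h(p)\ge36^{j-i}m_i/256\quad\text{for each }h\in\mathcal H\text{ originating in stage }i.\tag{11}$$

*Proof* Let $D:=\{v\in U^\perp\colon\|v\|\le R_j/\sqrt{k+1}\}$. Take $i\le j$, $x\in H$, $\theta\in[0,1]$, and $v\in\theta D$, and put $u:=x-z_j-v$. Then
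$$\langle G_i(x),u\rangle=\langle F(x)-F(z_j),x-z_j-v\rangle+\mu_i\|u\|^2+\langle\mu_iv+G_i(z_j),u\rangle.$$
With $s:=\langle F(x)-F(z_j),x-z_j\rangle$, (2) bounds the first term below by $s-\theta\sqrt{2m_js}\ge-\theta^2m_j/2$. Minimizing the other two terms over $u$, we obtain
$$\langle G_i(x),x-z_j-v\rangle\ge-\frac{\theta^2m_j}2-\frac{(\theta\mu_iR_j+\|G_i(z_j)\|)^2}{4\mu_i}.\tag{12}$$

Suppose that $n:=j-i\ge1$. By (9), $R_j\le3^nR_i$ and $m_j\le18^nm_i$. By (10),
$$\|G_i(z_j)\|\le\sum_{l=i}^{j-1}(\mu_l+\mu_i)R_l\le6^n\mu_iR_i/2.$$
The right side of (12) is therefore at least $-36^nm_i/2$. Hence, each $h\in\mathcal O_j$ originating in stage $i$ is at least $36^{j-i}m_i/2$ on $z_j+D$. In particular, $z_j\in Z_j$.

For $i=j$ and $\theta=1/16$, (12) shows that every cut of the current stage is at least $-m_j/128$ on $z_j+D/16$.

Let $y$ be the maximizer computed when the latest cut of stage $j$ was stored, or let $y:=z_j$ if there is no such cut. Then $y\in Z_j$, and all cuts of the current stage exceed $m_j/64$ at $y$. Put $p:=(z_j+y)/2$. Averaging the above estimates gives
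$$h(p+v)\ge36^{j-i}m_i/256\quad(v\in D/32)$$
for every $h\in\mathcal H$ originating in a stage $i\le j$. This implies (6) and (11). □

*Proof of Theorem 3.1* We may assume that $F(c_0)\ne0$.

We first show by induction that every stage is successful. By (1), Lemma 3.4 applies with $U=\{0\}$ and $k+1=1/\mu_j$. Thus $z_j\in Z_j$, and Lemma 3.2(i) gives
$$\Psi(\mathcal H;c_j,R_j)\le C/\mu_j\tag{13}$$
throughout stage $j$. In particular, all centers exist. A stored cut vanishes at the center. Its gradient is nonzero, since otherwise $\varphi\le0$. Lemma 3.1 and (13) therefore force the stage to terminate. At termination, $\varphi(z_j)\ge0$ by strong monotonicity. Since $\varphi+\mu_j\|\cdot\|^2$ is concave,
$$\mu_j\|y_j-z_j\|^2\le\varphi(y_j)-\varphi(z_j)\le m_j/64.$$
Hence, stage $j$ is successful.

Next, we count the evaluations. Let $n_j$ be the number of cuts stored in stage $j$. Let $\Psi_j^-$ and $\Psi_j^+$ be the values of $\Psi(\mathcal H;c_j,R_j)$ at its beginning and end. By Lemma 3.1,
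$$2n_j\log(9/8)\le\Psi_j^+-\Psi_j^-.$$
For $k:=k_\lambda(\mu_j)$, we have $\lambda_{k+1}(T)<2(k+1)\mu_j$, so Lemma 3.4 also applies with this $k$ and a suitable $U$. Passing to $\mathcal O_{j+1}$ increases a function $h$ originating in stage $i$ by a nonnegative constant. By (11), this constant is at most $36^{j+1-i}m_i\le h(p)/\alpha$. Lemma 3.2(ii) and (9) now give
$$\Psi_j^+\le\Psi_{j+1}^-+C(k_\lambda(\mu_j)+1)\quad(j<2J).$$
Moreover, $\Psi_0^-\ge0$, and $\Psi_{2J}^+\le C$ by (13) because $\mu_{2J}=1$. Summation yields
$$\sum_{j=0}^{2J}(n_j+1)\le C\sum_{j=0}^{2J}(k_\lambda(\mu_j)+1)\le C\big(J+N_\lambda(2^{-J})\big).$$
Step 0 uses $J+1$ further evaluations. Since $2^{-J}>\varepsilon/8$, (3) gives the stated count.

Finally, put $\rho:=\|c_0-x^\star\|$. Proposition 2.1(i) and Lemma 3.3 give $\|z_J-c_0\|\le\rho$ and $R_J\le4\rho$. For $j\ge J$, we have $R_j=8^{J-j}R_J$ and $\mu_jR_j=4^{J-j}\mu_JR_J$. The improved bounds in Lemma 3.3, together with $\|y_{2J}-z_{2J}\|\le R_{2J}/8$, imply
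$$\|F(y_{2J})\|\le\mu_J\rho+\sum_{j=J}^{2J}\frac{\mu_jR_j}4\le\frac73\mu_J\rho\le\varepsilon\rho,\qquad\|y_{2J}-c_0\|\le\rho+\sum_{j=J}^{2J}\frac{R_j}8\le2\rho.$$
As $c_0=x_J$, the remaining assertions follow from the properties of (4). □

### 3.2 Proof of Theorem 3.2

We construct a resisting oracle in the sense of [18]. It keeps a tentative solution $z$ and moves it before each answer. The following variant of Minty's extension argument [17] shows that a short move permits an answer that is separated from $z$ by a positive margin.

**Lemma 3.5** *Let $c,z,x$ be points and $e$ a unit vector in a Euclidean space. Let $\sigma>0$ and $d\ge1$, and put*
$$M(u,g):=\sigma^2+\sigma\|g\|+\sigma\|u-c\|/\sqrt d.$$
*Suppose that $\|z-c\|\le14\sigma\sqrt d$, $\langle e,z-c\rangle=14\sigma$, and $\langle e,x-c\rangle\le0$. Let $(u_s,g_s)$ be a finite monotone family such that*
$$\langle g_s,u_s-z\rangle\ge M(u_s,g_s)+4\sigma|\langle e,u_s+g_s-c\rangle|\quad\text{for all }s.\tag{14}$$
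*Then there is a pair $(u,g)$ with $u+g=x$ and $\langle g,u-z\rangle\ge M(u,g)$ whose addition keeps the family monotone.*

*Proof* For $\|v\|\le\sigma$ and $\|b\|\le\sigma/\sqrt d$, put
$$(u_*,g_*):=(z+v,b),\qquad\Gamma:=\sigma^2+\langle b,z+v-c\rangle\le16\sigma^2.$$
For any $(u,g)$,
$$\langle g-g_*,u-u_*\rangle-\Gamma=\langle g,u-z\rangle-\sigma^2-\langle g,v\rangle-\langle b,u-c\rangle.\tag{15}$$
The minimum of (15) over $(v,b)$ is $\langle g,u-z\rangle-M(u,g)$.

Let $(p_i)$ be probability weights on the indices $s$ and $*$, and define
$$S(g):=\sum_ip_i\langle g-g_i,x-g-u_i\rangle-p_*\Gamma.$$
We need one $g$ for which $S(g)\ge0$ for all choices of $(p,v,b)$. The function $S$ is strongly concave in $g$, with a fixed modulus. By (15), it is affine in $(p,p_*v,p_*b)$, which ranges over a compact convex set. By the minimax theorem, it suffices to find such a $g$ separately for each choice.

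Put $\bar u:=\sum_ip_iu_i$, $\bar g:=\sum_ip_ig_i$, and $\bar x:=\bar u+\bar g$. Choose $g:=\bar g+(x-\bar x)/2$, and let $E:=\sum_sp_s|\langle e,u_s+g_s-c\rangle|$. Monotonicity, (14), and (15) give
$$\begin{aligned}S(g)&=\tfrac14\|x-\bar x\|^2+\tfrac12\sum_{i,i'}p_ip_{i'}\langle g_i-g_{i'},u_i-u_{i'}\rangle-p_*\Gamma\\&\ge\tfrac14\|x-\bar x\|^2+p_*(1-p_*)\Gamma+4\sigma p_*E-p_*\Gamma\\&\ge\tfrac14\|x-\bar x\|^2+4\sigma p_*E-16\sigma^2p_*^2.\end{aligned}$$
This is nonnegative if $E\ge4\sigma p_*$. Otherwise,
$$\|\bar x-x\|\ge\langle e,\bar x-c\rangle\ge12\sigma p_*-E\ge8\sigma p_*,$$
and it is again nonnegative. □

The number of queries may be much larger than the dimension, so the moves cannot be orthogonal to all earlier data. We control their accumulated effect by freezing nearly tight constraints, an idea from discrepancy theory [16].

*Proof of Theorem 3.2* By translation, assume that $x_0=0$. Put
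$$\eta:=2^9\varepsilon,\qquad d_l:=k_\lambda(2^{26l}\eta),\qquad\sigma_l:=2^{12l},\qquad n:=\sum_{l\ge0}\lceil d_l/10\rceil.$$
By (3), $n\ge N_\lambda(\eta)/260\ge N_\lambda(\varepsilon)/C-1$. We show that $n$ evaluations are necessary, and may assume that $d_0\ge1$.

Identify a subspace $V_0\subset H$ with $\mathbb R^{d_0}$, and let $V_l$ be spanned by its first $d_l$ coordinate vectors. Put $\Lambda:=\operatorname{diag}(\lambda_1,\ldots,\lambda_{d_0})$. We shall construct a firmly nonexpansive $\Phi\colon V_0\to V_0$ and take
$$T:=I-\Lambda^{1/2}\circ\Phi\circ\Lambda^{1/2}P_{V_0}.\tag{16}$$
For any two points, $\langle F(x)-F(y),x-y\rangle$ is at least the squared norm of the corresponding difference of values of $\Phi$. Taking coordinate subspaces in (2) therefore shows that $T$ is nonexpansive and that $\lambda_i(T)\le\lambda_i$ for all $i$.

Each query to $T$ amounts to a query $x_s\in V_0$ to $\Phi$. We denote the answer by $g_s$ and put $u_s:=x_s-g_s$.

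*The oracle.* Start with $z:=0$. Run through the levels $l$ with $d_l\ge1$ in decreasing order, and answer $\lceil d_l/10\rceil$ queries at level $l$. Let $c_l$ be the value of $z$ at the beginning of level $l$. Let $M_l$ be the function in Lemma 3.5 with parameters $(c_l,\sigma_l,d_l)$.

At level $l$, call an index $s$ *old* if it was answered at a level $l'>l$, and put
$$\theta_s:=8^{l'-l},\qquad b_s:=\frac{g_s}{14\sigma_l\theta_s^2\|g_s\|}.$$
Here $g_s\ne0$, because every answer will have a positive margin. Since level $l'$ has at most $d_{l'}\le d_l$ queries,
$$\sum_{s\text{ old}}\theta_s^{-2}\le d_l/63.\tag{17}$$
Call an old index *frozen* if $|\langle b_s,z-c_l\rangle|\ge1$.

Suppose that $t$ queries have been answered at level $l$ and a new query $x$ arrives. Choose a unit vector $e\in V_l$ orthogonal to

(a) $g_s$ and $x_s-c_l$ for these $t$ queries,

(b) $z-c_l$ and $\sum_{s\text{ old}}\langle b_s,z-c_l\rangle b_s$,

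(c) $b_s$ for all frozen $s$.

Require also that $\langle e,x-c_l\rangle\le0$ and that, for all old $s$,
$$|\langle e,g_s\rangle|\le\frac{\theta_s\|g_s\|}{\sqrt{d_l}},\qquad|\langle e,x_s-c_l\rangle|\le\frac{\theta_s\|x_s-c_l\|}{\sqrt{d_l}}.\tag{18}$$
Replace $z$ by $z+14\sigma_le$, and answer with the vector $g$ from Lemma 3.5. We verify by induction that these steps are possible.

*Existence of $e$.* Each earlier move at this level changed $\langle b_s,z-c_l\rangle$ by at most $1/(\theta_s\sqrt{d_l})$. By (b) and (17), it increased $\sum_{s\text{ old}}\langle b_s,z-c_l\rangle^2$ by at most $1$. Thus, at most $t$ indices are frozen.

Conditions (a)–(c) are void if $t=0$. Otherwise, they impose at most $3t+2\le5t<d_l/2$ linear equations. Their solution space in $V_l$ therefore has dimension greater than $d_l/2$. Write the nontrivial conditions in (18) as $|\langle a,e\rangle|\le1$. By (17), the squared norms of the vectors $a$ sum to at most $2d_l^2/63\le(d_l/2)^2/5$. Proposition 2.3, applied to their projections onto the solution space, provides $e$. A change of sign ensures that $\langle e,x-c_l\rangle\le0$.

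*Hypotheses of Lemma 3.5.* After the move, (b) gives $\langle e,z-c_l\rangle=14\sigma_l$ and
$$\|z-c_l\|=14\sigma_l\sqrt{t+1}\le14\sigma_l\sqrt{d_l}.\tag{19}$$
For queries of the current level, (14) follows from (a) and the margin with which they were answered.

Let $s$ be old, from level $l'$. By (c) and (18), $|\langle b_s,z-c_l\rangle|\le2$ throughout level $l$, and the same was true at the intermediate levels. By (a), $\langle g_s,z\rangle$ did not change during the remainder of level $l'$. Its total change since $s$ was answered is thus at most
$$\sum_{r\ge1}28\cdot64^r\,2^{-12r}\sigma_{l'}\|g_s\|\le\tfrac12\sigma_{l'}\|g_s\|.$$
Hence, $\langle g_s,u_s-z\rangle\ge M_{l'}(u_s,g_s)/2$.

By (19), $\|c_l-c_{l'}\|\le28\sigma_{l'}\sqrt{d_l}$. Together with $d_{l'}\le d_l$, this gives $M_l\le29(\sigma_l/\sigma_{l'})M_{l'}$. Consequently,
$$\langle g_s,u_s-z\rangle\ge\frac{2^{12(l'-l)}}{58}M_l(u_s,g_s)\ge(1+4\theta_s)M_l(u_s,g_s).$$
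On the other hand, (18) gives $\sigma_l|\langle e,x_s-c_l\rangle|\le\theta_sM_l(u_s,g_s)$. This proves (14).

*The resulting mapping.* At the end of level $0$, all $n$ answers satisfy
$$\langle g_s,u_s-z\rangle\ge M_0(u_s,g_s)\ge1+\frac{\|u_s-c_0\|}{\sqrt{d_0}}\ge\frac{\|u_s-z\|}{14\sqrt{d_0}},$$
where the last step uses (19). The left side is positive, so $\|g_s\|\ge1/(14\sqrt{d_0})$. Moreover, adding $(z,0)$ keeps the family monotone. Proposition 2.2 provides a firmly nonexpansive $\Phi$ that agrees with all answers and has $\Phi(z)=0$.

The point $\Lambda^{-1/2}z$ is a fixed point of (16). The moves at level $l$ lie in $V_l$, and $\lambda_{d_l}>2^{26l}\eta d_l$. By (19),
$$\|x_0-x^\star\|\le\sum_{l\colon d_l\ge1}14\sigma_l\sqrt{d_l/\lambda_{d_l}}\le28/\sqrt\eta.$$
At each of the $n$ queried points, the residual of $T$ is at least
$$\frac{\sqrt{\lambda_{d_0}}}{14\sqrt{d_0}}>\frac{\sqrt\eta}{14}>\varepsilon\|x_0-x^\star\|.$$
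If the algorithm stops after fewer than $n$ evaluations, use its output for all remaining queries. That output then fails to solve Problem 2.1 for $T$, which is a contradiction. □

## 4 Examples and Conclusion

Theorems 3.1 and 3.2 give the following optimal deterministic counts in an infinite-dimensional space as $\varepsilon\to0$. The constants in the second and third rows depend on $a>0$ and $q\in(0,1)$, respectively.

| Bounds on the widths | Order of the number of evaluations |
|---|---|
| $\lambda_i=2$ | $1/\varepsilon$ |
| $\lambda_i=2i^{-a}$ | $\varepsilon^{-1/(1+a)}$ |
| $\lambda_i=2q^{i-1}$ | $\log^2(2/\varepsilon)$ |
| $\lambda_i=2$ for $i\le d$ and $\lambda_i=L\le2$ for $i>d$, with $\varepsilon\le1/d$ | $d\log(2/(d\varepsilon))+L/\varepsilon$ |

The last row is a nonlinear counterpart of the conjugate gradient bound for outlying eigenvalues. The cost of the $d$ exceptional directions is added to the cost of the others, even though the directions are unknown.

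The widths can be estimated from the way $T$ is built. Call a compact positive self-adjoint operator $\Lambda$ a *majorant* of a nonexpansive $T$ if
$$\langle F(x)-F(y),v\rangle^2\le\langle\Lambda v,v\rangle\langle F(x)-F(y),x-y\rangle\quad(x,y,v\in H).$$
Taking $U$ to be spanned by leading eigenvectors shows that $\lambda_i(T)$ is at most the $i$th eigenvalue of $\Lambda$. By the Cauchy–Schwarz inequality, a convex combination of mappings has the same convex combination of their majorants as a majorant.

**Proposition 4.1** *For $l=1,\ldots,r$, let $A_l$ be a compact linear operator from $H$ to a Hilbert space $H_l$ with $\|A_l\|\le1$. Let $\Phi_l\colon H_l\to H_l$ be firmly nonexpansive, and put $T_l:=I-A_l^*\circ\Phi_l\circ A_l$. Then $T:=T_r\circ\cdots\circ T_1$ is nonexpansive and has the majorant $2\sum_lA_l^*A_l$.*

*Proof* Apply the factors successively to $x$ and $y$. Let $\Delta_l$ be the difference of the two points after $l$ factors, and let $\phi_l$ be the corresponding difference of values of $\Phi_l$. Then $\Delta_l=\Delta_{l-1}-A_l^*\phi_l$, and firm nonexpansivity gives $\|\phi_l\|^2\le\|\Delta_{l-1}\|^2-\|\Delta_l\|^2$. Thus $T$ is nonexpansive, and
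$$\sum_l\|\phi_l\|^2\le\|\Delta_0\|^2-\|\Delta_r\|^2\le2\langle F(x)-F(y),x-y\rangle.$$
Now apply the Cauchy–Schwarz inequality to $\langle F(x)-F(y),v\rangle=\sum_l\langle\phi_l,A_lv\rangle$. □

Suppose, for instance, that $T=I-A^*\circ\Phi\circ A$ is of this form and has a fixed point, and that the singular values of $A$ are $O(i^{-s})$ with $s>0$. Algorithm 3.1 then needs $O(\varepsilon^{-1/(1+2s)})$ evaluations, whatever the firmly nonexpansive mapping $\Phi$ may be.

As a feasibility example, let $T$ be a convex combination of compositions of at most $r$ projections onto closed half-spaces, and suppose that $\mathrm{Fix}(T)\ne\emptyset$. For $r\ge2$, the mapping $I-T$ is in general not a gradient. It has a majorant of trace at most $2r$, so $\lambda_i(T)\le2r/i$. The count is therefore $O(\sqrt{r/\varepsilon})$, independently of the dimension and of the number of half-spaces.

This paper determined, up to absolute constants, the deterministic evaluation complexity of nonexpansive fixed point problems with prescribed width bounds in sufficiently high dimension. One algorithm attains it for all such bounds with $\lambda_1=2$ and keeps the strong limit of the Halpern algorithm. The constants are large and the auxiliary programs grow with the number of evaluations, so we make no claim about running time. The results leave open whether the same count is attainable with short recurrences like that of [21], and whether randomization can reduce it.

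## References

1. Allen-Zhu, Z.: How to make the gradients small stochastically: Even faster convex and nonconvex SGD. Advances in Neural Information Processing Systems **31** (2018)
2. Axelsson, O., Lindskog, G.: On the rate of convergence of the preconditioned conjugate gradient method. Numerische Mathematik **48**, 499–523 (1986)
3. Ball, K., Pajor, A.: Convex bodies with few faces. Proceedings of the American Mathematical Society **110**, 225–231 (1990)
4. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer (2011)
5. Boţ, R.I., Nguyen, D.-K.: Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$. SIAM Journal on Numerical Analysis **61**, 2813–2843 (2023)
6. Browder, F.E.: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Archive for Rational Mechanics and Analysis **24**, 82–90 (1967)
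7. Chen, L., Luo, L.: Near-optimal algorithms for making the gradient small in stochastic minimax optimization. Journal of Machine Learning Research **25** (2024)
8. Crammer, K., Dredze, M., Pereira, F.: Exact convex confidence-weighted learning. Advances in Neural Information Processing Systems **21** (2008)
9. Gladin, E., Sadiev, A., Gasnikov, A., Dvurechensky, P., Beznosikov, A., Alkousa, M.: Solving smooth min-min and min-max problems by mixed oracle algorithms. arXiv:2103.00434 (2021)
10. Halpern, B.: Fixed points of nonexpanding maps. Bulletin of the American Mathematical Society **73**, 957–961 (1967)
11. Huang, Z., Khachiyan, L., Sikorski, K.: Approximating fixed points of weakly contracting mappings. Journal of Complexity **15**, 200–213 (1999)
12. Kirszbraun, M.D.: Über die zusammenziehende und Lipschitzsche Transformationen. Fundamenta Mathematicae **22**, 77–108 (1934)
13. Kwon, J.: A regret minimization approach to fixed-point iterations. arXiv:2509.21653 (2025)
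14. Lieder, F.: On the convergence rate of the Halpern-iteration. Optimization Letters **15**, 405–418 (2021)
15. Liu, Y., Zhao, H., Xu, Y., Yue, P., Fang, C.: Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218 (2023)
16. Lovett, S., Meka, R.: Constructive discrepancy minimization by walking on the edges. SIAM Journal on Computing **44**, 1573–1582 (2015)
17. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Mathematical Journal **29**, 341–346 (1962)
18. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
19. Park, J., Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. Proceedings of the 39th International Conference on Machine Learning (2022)
20. Sabach, S., Shtern, S.: A first order method for solving convex bilevel optimization problems. SIAM Journal on Optimization **27**, 640–660 (2017)
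21. Sakurai, K., Iiduka, H.: Acceleration of the Halpern algorithm to search for a fixed point of a nonexpansive mapping. Fixed Point Theory and Applications **2014**, 202 (2014)
22. Tarasov, S.P., Khachiyan, L.G., Erlikh, I.I.: The method of inscribed ellipsoids. Soviet Mathematics Doklady **37**, 226–230 (1988)
23. Vaaler, J.D.: A geometric inequality with applications to linear forms. Pacific Journal of Mathematics **83**, 543–553 (1979)
24. Wittmann, R.: Approximation of fixed points of nonexpansive mappings. Archiv der Mathematik **58**, 486–491 (1992)
25. Zhang, S., Zhou, X., Zhang, J.: SAHM: Second-order accelerated Halpern-type method with $o(1/k)$ fixed-point residual rate. arXiv:2611.37074 (2026)
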